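\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,bm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Spare Capacity for Dual-domain Defenses: Sharp Thresholds for Bounded Prices in Byzantine-resilient Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dual-domain defenses protect decentralized resource allocation by aggregating shadow prices robustly. This paper asks how much spare capacity the honest agents need for these prices to stay bounded. Slater's condition is not enough for any such defense. With two resources, one attacker can make the three standard aggregation rules diverge even when every honest agent could meet its share alone. Call an instance with $J$ agents $\nu$-secure if any $J-\nu$ honest agents are strictly feasible on their own. On a large complete network with $b$ attackers and $D$ resources, we prove that the least $\nu$ at which some defense guarantees bounded prices is exactly $2b$. For defenses that commute with translations, as the standard ones do, it is exactly $(D+1)b$. The smaller threshold is attained by capping the aggregate at the trimmed mean of the received norms. On regular networks with neighborhoods of size $n$ and bounded mixing time, the two thresholds have orders $bJ/n$ and $DbJ/n$ once $b$ is at least logarithmic in $J$.
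\end{abstract}

\section{INTRODUCTION}\label{sec1}
\IEEEPARstart{A}{power} system is planned so that it can still operate after losing a few units. This requirement is known as the $N-k$ criterion \cite{Bienstock}. A Byzantine-resilient dispatch algorithm loses units in another way. It cannot rely on the attackers, and it must sometimes ignore honest generators that look like attackers. If the generators that it still hears are short of capacity, the shadow price grows without bound. We determine how many units an algorithm must be prepared to lose.

\noindent\textbf{Byzantine-resilient Resource Allocation.}
Resilient primal-dual methods were developed for networks with a server in \cite{Turan} and for decentralized networks in \cite{BREDA}. Wang, Ling and Tian \cite{WLT} introduced dual-domain defenses, in which agents exchange only prices and filter them with a robust aggregation rule. Their main examples are coordinate-wise trimmed mean (CTM) \cite{BRIDGE}, iterative outlier scissor (IOS) \cite{IOS} and self-centered clipping (SCC) \cite{SCC}. Their Theorem 2 states that, under Slater's condition, sufficiently accurate aggregation keeps the prices near the optimal price.

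The proof uses strong convexity of the dual function \cite[Lemma 2]{WLT}. With compact local constraints the dual gradient is bounded, so this property fails. We show that the conclusion fails as well. The online extension \cite{Online} keeps prices bounded through dual regularization and adaptive robust clipping (ARC) \cite{ARC}. To our knowledge, the capacity that an unregularized defense needs has not been studied.

\noindent\textbf{Byzantine-resilient Consensus Optimization.}
The closest results concern agents that minimize a sum of costs. For scalar variables, Su and Vaidya \cite{SuVaidya} determine how many honest costs can be guaranteed a nontrivial weight. Sundaram and Gharesifard \cite{SG} show that filtering can silence a set of honest agents that is indistinguishable from a set of attackers. Our first lower bound uses their idea. Subsets of $J-2b$ agents also govern the redundancy conditions of \cite{Gupta,Liu}, which ask the minimizers of such subsets to be equal or close.

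In dimension $D$, the number $(D+1)b$ arises in Byzantine vector consensus, where the output must lie in the convex hull of the honest inputs \cite{Mendes}. We borrow the use of Helly's theorem from that work, but our lower bound assumes nothing about convex hulls. Filtering by distance to a reference point is used in \cite{Kuwa}. The guarantees of \cite{SuVaidya,SG,Kuwa} are expressed through the minimizers of the individual costs. In resource allocation, the local dual function of an agent that cannot meet its own share has no minimizer.

\noindent\textbf{Our Contributions.} We assign to each defense a \emph{reserve number}, which is the least $\nu$ such that prices stay bounded whenever any $J-\nu$ honest agents are strictly feasible.

\noindent\textbf{C1)} We show that Slater's condition does not give bounded prices for any defense on a complete network. For CTM, IOS and SCC with $D\ge2$, no value of $\nu$ suffices.

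\noindent\textbf{C2)} We prove that the optimal reserve number on a large complete network is $2b$, in every dimension. One scalar filtering step, appended to an accurate aggregation rule, attains it. We also bound the limiting prices and the allocation error without dual strong convexity.

\noindent\textbf{C3)} We prove that the optimum among translation-equivariant defenses is $(D+1)b$. Thus a rule that uses only price differences needs $b$ spare honest agents \emph{per resource}, whereas a rule that also uses price levels needs $b$ in total. The lower bound covers discontinuous and agent-dependent rules, and the separation persists on expander networks.

\noindent\textbf{Paper Organization:} Section \ref{sec2} defines the reserve number. Section \ref{sec3} shows how existing defenses fail, and Section \ref{sec4} constructs two new ones. Section \ref{sec5} gives lower and upper bounds on general networks, which Section \ref{sec6} evaluates in two cases. Section \ref{sec7} concludes. Proofs are in the appendices.

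\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb{B}$ for the closed unit ball of $\R^D$, and $\bm1$ for the all-one vector. Sums of sets are Minkowski sums.

\section{PROBLEM STATEMENT}\label{sec2}
We use the model of \cite{WLT}. The agents $\cJ=\{1,\dots,J\}$ are the vertices of an undirected graph. Let $\cN_i^+$ consist of agent $i$ and its neighbors, and put $n_i=|\cN_i^+|$ and $n=\min_i n_i$. Fix a tolerance $b\ge1$. A set $F\subsetneq\cJ$ is \emph{admissible} if every agent outside $F$ has at most $b$ neighbors in $F$. On a complete network this means $|F|\le b$.

The Byzantine agents form an unknown admissible set $\cB$. They may send arbitrary messages, and different messages to different neighbors. Let $\cH=\cJ\setminus\cB$, $H=|\cH|$ and $\cH_i=\cH\cap\cN_i^+$. The honest agents wish to solve
\begin{equation}\label{eq:problem}
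\min_{\bt_i\in C_i}\ \frac1H\sum_{i\in\cH}f_i(\bt_i)\quad\text{s.t.}\quad\frac1H\sum_{i\in\cH}\bt_i=\bm s .
\end{equation}
An \emph{instance} consists of $\cB$, $\bm s\in\R^D$ and the honest pairs $(f_i,C_i)$. We always impose the following assumption.

\begin{assumption}\label{a1}
Each $f_i$ is smooth and $u_f$-strongly convex, and each $C_i\subset\R^D$ is compact and convex.
\end{assumption}

The response of agent $i$ to a price $\bl$ is
\[
\bt_i(\bl)=\arg\min_{\bt\in C_i}\{f_i(\bt)+\ip{\bl}{\bt}\},
\]
which is $1/u_f$-Lipschitz in $\bl$. Algorithm 2 of \cite{WLT}, with its step size written as $h_k=\gamma^k/J$, is
\begin{align}
\bl_i^{k+\frac12}&=\bl_i^k+h_k\big(\bt_i(\bl_i^k)-\bm s\big),\label{eq:half}\\
\bl_i^{k+1}&=AGG_i\big((\bm y_j)_{j\in\cN_i^+}\big).\label{eq:agg}
\end{align}
Here $\bm y_j=\bl_j^{k+\frac12}$ if $j$ is honest, and $\bm y_j$ is arbitrary otherwise.

\begin{definition}\label{d1}
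A family $\{AGG_i\}_{i\in\cJ}$ is a \emph{defense} if the following holds for every admissible $\cB$. There are $\rho\ge0$ and a row stochastic matrix $E=[e_{ij}]_{i,j\in\cH}$, whose $i$th row has support $\cH_i$, such that for all $i\in\cH$ and all messages,
\begin{equation}\label{eq:def}
\|AGG_i-\bar{\bm y}_i\|\le\rho\max_{j\in\cH_i}\|\bm y_j-\bar{\bm y}_i\|,
\end{equation}
where $\bar{\bm y}_i=\sum_je_{ij}\bm y_j$. The defense is \emph{uniform} if $e_{ij}=1/|\cH_i|$ on $\cH_i$. It is \emph{translation-equivariant} if adding a vector to all inputs of $AGG_i$ adds that vector to its output.
\end{definition}

Inequality \eqref{eq:def} is \cite[Definition 1]{WLT}. We require it for every admissible $\cB$ because the rules do not know $\cB$. Translation equivariance has an economic meaning. A uniform linear tax does not change the solution of \eqref{eq:problem}. Under an equivariant defense it does not change the allocation iterates either, provided that all prices and messages are offset by the tax.

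\begin{definition}\label{d2}
Let $0\le\nu<J$ and $m=\min\{J-\nu,H\}$. An instance is \emph{$\nu$-secure} with margin $r>0$ if every set $S$ of $m$ honest agents satisfies
\begin{equation}\label{eq:secure}
\bm s+r\mathbb{B}\subset\frac1m\sum_{i\in S}C_i .
\end{equation}
\end{definition}

The $\nu$ lost units include the Byzantine agents. As in \eqref{eq:problem}, a lost unit takes its share $\bm s$ with it. The case $\nu\le|\cB|$ is Slater's condition, and $\nu=J-1$ says that every honest agent is self-sufficient. Averaging \eqref{eq:secure} over subsets shows that $\nu$-security implies $\nu'$-security for $\nu'<\nu$, with the same margin.

\begin{definition}\label{d3}
A defense is \emph{price-stable} on an instance if for all $R_0,\bar h>0$ there is $R<\infty$ with the following property. Every run with $\max_{i\in\cH}\|\bl_i^0\|\le R_0$ and $0<h_k\le\bar h$ satisfies $\|\bl_i^k\|\le R$ for all $i\in\cH$ and all $k$, under every attack. The \emph{reserve number} of the defense is the least $\nu$ such that it is price-stable on all $\nu$-secure instances, or $\infty$ if there is none.
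\end{definition}

\section{FAILURE OF EXISTING DUAL-DOMAIN DEFENSES}\label{sec3}
\subsection{Slater's Condition Is Not Enough}
Take a complete network with $J\ge3$, $b=1$ and $D=1$. Let $f_i(\theta)=\theta^2/2$, $C_1=[0,3]$, $C_i=[0,1]$ for $i\ge2$, and $s=1+1/J$. Agent $J$ is Byzantine but simply follows the protocol. Slater's condition holds both for the honest agents and for all agents.

Start from a common price. Agents $2,\dots,J$ send the same message. Since $\{1\}$ is admissible, \eqref{eq:def} forces each of them to output exactly that message. By induction they always share one price, and
\[
\lambda^{k+1}\le\lambda^k+h_k(1-s)=\lambda^k-h_k/J .
\]
This price diverges whenever $\sum_kh_k=\infty$, for \emph{every} defense.

For $H>1024$, the rule of Proposition \ref{p2}$a)$ has $E=\bm1\bm1^\top/H$ and $\rho=4/H<1/(8\sqrt H)$. All hypotheses of \cite[Theorem 2]{WLT} then hold, so part $a)$ of that theorem is false as stated.

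\subsection{No Number of Spare Agents Protects CTM, IOS or SCC}
In the example above, one agent is indispensable. With several resources the standard rules fail for another reason.

Consider the three rules with equal weights and $b=1$. CTM discards the largest and smallest received value in each coordinate and averages the rest with the agent's own value. IOS discards the received message farthest from the mean and averages the rest. SCC projects each message onto a ball around the agent's own message and averages the results. For SCC we take any radii large enough that no honest message is clipped.

\begin{proposition}\label{p1}
Let $D\ge2$. Consider a complete network with one Byzantine agent and an even number $H\ge4$ of honest agents. For each of CTM, IOS and SCC there is a $(J-1)$-secure instance on which the attacker drives all honest prices to infinity. This holds for every common initial price and all step sizes with $\sum_kh_k=\infty$.
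\end{proposition}

\section{DEFENSES WITH SMALL RESERVE NUMBERS}\label{sec4}
\subsection{Algorithm Development}
On a secure instance, any large group of honest agents pushes a large price toward the origin. We therefore want aggregation to treat the \emph{norms} of the prices as an average with small weights would. For an integer $\ell$ with $\ell b<n$, we ask that for every honest $i$ and all messages there be a probability vector $(w_{ij})_{j\in\cH_i}$ such that
\begin{equation}\label{eq:norm}
\|AGG_i\|\le\sum_{j\in\cH_i}w_{ij}\|\bm y_j\|,\qquad w_{ij}\le\frac1{n_i-\ell b}.
\end{equation}
The weights may depend on the messages. We give two constructions.

\noindent\textbf{Capped Rule.} Agent $i$ first applies any base rule. It then sorts the $n_i$ norms $\|\bm y_j\|$, $j\in\cN_i^+$, deletes the $b$ largest and the $b$ smallest, and calls the mean of the rest $\tau_i$. It outputs the projection of the base output onto $\tau_i\mathbb{B}$.

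One convenient base rule is minimum diameter averaging (MDA) \cite{MDA}, which averages a set of $n_i-b$ messages of smallest diameter.

\noindent\textbf{Helly Rule.} For each $F\subset\cN_i^+$ with $|F|=b$, let $Z_F$ be the convex hull of all averages of $n_i-(D+1)b$ messages indexed outside $F$. This is a zonoid trimmed region in the sense of \cite{Zonoid}. Agent $i$ outputs the point of $\bigcap_FZ_F$ closest to $\bm y_i$.

\begin{proposition}\label{p2}
$a)$ If $n>2b$, then MDA is a uniform defense with $\rho\le 4b/(n-b)$.

$b)$ If $n>2b$ and the base rule is a uniform defense with constant $\rho_0$, then the capped rule is a uniform defense with $\rho\le\rho_0+2b/(n-2b)$. It satisfies \eqref{eq:norm} with $\ell=2$.

$c)$ If $\ell=D+1$ and $n>\ell b$, then the Helly rule is well defined. It is a uniform, translation-equivariant defense with $\rho\le\ell b/(n-\ell b)$, and it satisfies \eqref{eq:norm}.
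\end{proposition}

\subsection{Advantages over Regularization and ARC}
Prices can always be bounded by regularizing them or by projecting them onto a fixed ball. Both devices need a price scale to be chosen in advance. Both also move a price on which all agents agree, which \eqref{eq:def} forbids. The cap has no parameter other than $b$, and it costs $n_i$ norm evaluations and one sort.

ARC clips the received messages at the $(b+1)$th largest received norm. In \cite{Online} it is used to bound the output by the \emph{largest} honest norm. This is much weaker than \eqref{eq:norm}. For $b=D=1$, SCC preceded by ARC diverges on a $\nu$-secure instance for every $\nu<J/3$ (Appendix \ref{app:p1}), whereas the capped rule needs only $\nu=2$.

\begin{remark}
The work \cite{Online} leaves open how to make a CTM-based rule respect the largest honest norm when $D\ge2$. Capped CTM does so, by \eqref{eq:norm}. It also satisfies \eqref{eq:def}. Indeed, each coordinate of CTM lies between two averages of $n_i-2b$ honest values, so \eqref{eq:subset} below gives $\rho_0\le2b\sqrt D/(n-2b)$. We do not study its online regret.
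\end{remark}

\section{RESERVE ANALYSIS}\label{sec5}
Two of our theorems use the following form of dual consensus. Let $d^k=\max_{i,j\in\cH}\|\bl_i^k-\bl_j^k\|$.

\begin{assumption}\label{a2}
For every admissible $\cB$ there are $K_0<\infty$ and $q\in(0,1)$ with the following property. If the honest agents run \eqref{eq:agg} with $\bm y_j=\bl_j^k+\bm\xi_j^k$, for arbitrary vectors $\bm\xi_j^k$, then under every attack
\[
d^k\le K_0\Big(q^kd^0+\sum_{l<k}q^{k-l}\max_{j\in\cH}\|\bm\xi_j^l\|\Big).
\]
\end{assumption}

Following \cite{WLT}, put $\kappa=\|E-\frac1H\bm1\bm1^\top E\|^2$ and $\chi^2=\frac1H\|E^\top\bm1-\bm1\|^2$. By \eqref{eq:frob} below, Assumption \ref{a2} holds if, for every admissible $\cB$,
\begin{equation}\label{eq:q}
q_0:=\sqrt\kappa+\rho\sqrt{2H}<1 .
\end{equation}
The condition $\rho<(1-\kappa)/(8\sqrt H)$ of \cite{WLT} implies \eqref{eq:q}. Lemma \ref{l:cons} gives another sufficient condition.

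\subsection{Reserve That Defenses Cannot Avoid}
\begin{theorem}\label{t1}
Let $F_0$ and $F_1\ne\emptyset$ be disjoint admissible sets that do not cover $\cJ$. Every defense has reserve number at least $|F_0|+|F_1|$.

More precisely, there is an $(|F_0|+|F_1|-1)$-secure instance on which an attack sends an honest price to infinity. This holds for every defense, every common initial price and all step sizes with $\sum_kh_k=\infty$.
\end{theorem}

\begin{theorem}\label{t2}
Let $F_0,\dots,F_D$ be disjoint nonempty admissible sets that do not cover $\cJ$. Every translation-equivariant defense that satisfies Assumption \ref{a2} has reserve number at least $\sum_{j=0}^D|F_j|$.

More precisely, let $\max_j|F_j|\le\nu<\sum_j|F_j|$. Fix bounded step sizes with $\sum_kh_k=\infty$ and $h_{k+1}/h_k\to1$.

$a)$ There is a $\nu$-secure instance on which runs with step sizes $(h_{k_0+k})_{k\ge0}$, $k_0\ge0$, reach arbitrarily large prices from a bounded set of initial prices.

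$b)$ Suppose that the network is complete and all agents apply the same function to the $J$ messages. Then there is a $\nu$-secure instance with an unbounded run from every common initial price.
\end{theorem}

The step size conditions include constant steps and the steps proportional to $1/(k+k_0)$ used in \cite{WLT}. All our hard instances have costs with identity Hessian.

\subsection{Reserve That Suffices}
Define the constants
\begin{align*}
\Phi&=\max_{i\in\cH}\big(\max_{C_i}f_i-\min_{C_i}f_i\big),\\
\Delta&=\sup_{\bl}\max_{i\in\cH}\Big\|\bt_i(\bl)-\frac1H\sum_{j\in\cH}\bt_j(\bl)\Big\|.
\end{align*}
Let $(\bt_i^*)_{i\in\cH}$ solve \eqref{eq:problem}. Let $P_\ell\in\R^{J\times J}$ have entries $1/(n_i-\ell b)$ for $j\in\cN_i^+$ and $0$ elsewhere.

\begin{theorem}\label{t3}
Consider a defense that satisfies \eqref{eq:norm} and Assumption \ref{a2}. Let $t$ and $m$ be positive integers such that no entry of $P_\ell^{\,t}$ exceeds $1/m$. On every $(J-m)$-secure instance with margin $r$, the following hold.

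$a)$ The defense is price-stable. Hence its reserve number is at most $J-m$.

$b)$ If $h_k\to0$ and $\sum_kh_k=\infty$, then under every attack
\[
\limsup_{k\to\infty}\max_{i\in\cH}\|\bl_i^k\|\le\Phi/r .
\]

$c)$ If in addition $h_{k+1}/h_k\to1$ and \eqref{eq:q} holds, then
\[
\limsup_{k\to\infty}\frac1H\sum_{i\in\cH}\|\bt_i(\bl_i^k)-\bt_i^*\|^2\le\frac{4\Phi\varepsilon}{u_fr},
\]
where $\varepsilon=(\chi+\rho\sqrt{2H})\Delta/(1-q_0)$.
\end{theorem}

The bound in $b)$ has the form of the classical Slater bound on optimal multipliers \cite{Nedic}. It does not depend on $\rho$, $\Delta$ or $D$. Parts $b)$ and $c)$ replace the dual and primal estimates of \cite[Theorem 2]{WLT}.

\section{CASE STUDIES}\label{sec6}
Let $\nu^*$ be the smallest reserve number of a defense that satisfies Assumption \ref{a2}. Let $\nu^*_{\rm eq}$ be the smallest among those that are also translation-equivariant.

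\subsection{Case 1: Complete Networks}
\begin{corollary}\label{c1}
On a complete network, for every $D\ge1$,
\begin{align*}
\nu^*&=2b &&\text{if } J>14b,\\
\nu^*_{\rm eq}&=(D+1)b &&\text{if } J>3(D+1)b .
\end{align*}
Capped MDA attains the first value and the Helly rule attains the second.
\end{corollary}

For example, consider a day-ahead schedule with $24$ hourly resources, $200$ agents and two attackers. The best translation-equivariant defense needs feasibility after the removal of any $48$ honest agents. The capped rule needs it after the removal of any two.

\begin{remark}
The gap does not rest on vanishingly small margins. For $b\le\nu\le(1+D/2)b$, inequality \eqref{eq:dist} shows that the instance of Theorem \ref{t2} has margin at least $b/(8J)$, while any two honest responses to a common price differ by at most $2$. This margin has the order of the aggregation error of MDA.
\end{remark}

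\subsection{Case 2: Regular Networks}
Suppose that $n_i=n$ for all $i$. Let $P$ be the symmetric matrix with entries $1/n$ for $j\in\cN_i^+$ and $0$ elsewhere. Assume that $\sigma=\|P-\frac1J\bm1\bm1^\top\|$ lies in $(0,1)$, and put $t=\lceil2\ln J/\ln(1/\sigma)\rceil$.

\begin{corollary}\label{c2}
Let $(\ell,\nu)$ be either $(2,\nu^*)$ or $(D+1,\nu^*_{\rm eq})$. If $n\ge16\ell tb$ and $b\ge32\ln J$, then
\[
\frac{\ell bJ}{4n}\le\nu\le\Big\lceil\frac{(\ell t+1)bJ}{n}\Big\rceil .
\]
The upper bound does not need the condition $b\ge32\ln J$.
\end{corollary}

For fixed $\alpha\in(0,1)$, a uniformly random regular graph of degree between $J^\alpha$ and $J/2$ has $\sigma=O(n^{-1/2})$ with high probability \cite{TY}. Then $t=O(1)$, and in the range of Corollary \ref{c2} we obtain $\nu^*=\Theta(bJ/n)$ and $\nu^*_{\rm eq}=\Theta(DbJ/n)$.

\section{CONCLUSIONS AND FUTURE WORK}\label{sec7}
Accurate aggregation and Slater's condition do not keep shadow prices bounded. A defense also needs spare capacity, and the amount depends on whether it uses the level of the prices. On large complete networks the exact thresholds are $2b$ when it may and $(D+1)b$ when it may not.

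On regular networks our bounds differ by a factor of the order of $t$, and the matching lower bound needs $b$ to be logarithmic in $J$. The exact reserve number of a general network remains open. It also remains to find an efficient translation-equivariant rule with reserve number $O(Db)$, since the Helly rule intersects $\binom{n_i}{b}$ polytopes.

\begin{appendices}
\section{Proofs of the Lower Bounds}\label{app:lower}
All the instances come from Lemma \ref{l:inst}, stated at the end of this appendix. Given points $(\bm x_i)_{i\in\cH}$ and an integer $m\le H$, let $Z$ be the convex hull of their averages over sets of $m$ agents. For any $\bm c$ at distance $\delta>0$ from $Z$, the lemma provides a $(J-m)$-secure instance, a unit vector $\bm u$ and a map $\bm p$ such that
\begin{equation}\label{eq:inst}
\begin{gathered}
\bt_i(\bl)=\bm x_i+\bm p(\bl),\qquad\ip{\bm u}{\bm p(\bl)}\ge0,\\
\bm c-\bm s=\tfrac\delta2\bm u .
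\end{gathered}
\end{equation}
Consequently, any sequence that obeys
\begin{equation}\label{eq:drift}
\bl^{k+1}=\bl^k+h_k\big(\bm c+\bm p(\bl^k)-\bm s\big)
\end{equation}
has $\ip{\bm u}{\bl^{k+1}-\bl^k}\ge h_k\delta/2$. It therefore diverges if $\sum_kh_k=\infty$.

\subsection{Proof of Theorem \ref{t1}}
Let $\cB=F_0$ and $O=\cJ\setminus(F_0\cup F_1)$, and put $m=|O|+1\le H$. Fix a unit vector $\bm a$. Set $\bm x_i=\bm a$ on $F_1$ and $\bm x_i=\bm0$ on $O$. Every set of $m$ honest agents meets $F_1$, so $\bm c=\bm0$ lies outside $Z$. Take the instance \eqref{eq:inst}.

Suppose that the agents of $O$ share the price $\bl^k$. They then send a common message, which the Byzantine agents copy. For $i\in O$, all messages from $\cN_i^+\setminus F_1$ coincide. Inequality \eqref{eq:def} for the admissible set $F_1$ forces $AGG_i$ to return this message. By induction, the agents of $O$ keep a common price that obeys \eqref{eq:drift}.\hfill$\square$

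\subsection{Proof of Proposition \ref{p1}}\label{app:p1}
Let $\bm z=(1,1,0,\dots,0)$ and $\bm v=(\frac12,0,\dots,0)$. Give half of the honest agents $\bm x_i=\bm z$ and the other half $\bm x_i=-\bm z$. With $m=1$, the set $Z$ is the segment from $-\bm z$ to $\bm z$.

Consider the inputs $\bm x_i$, together with the input $\bm v$ from the attacker. Each honest agent receives both $\bm z$ and $-\bm z$, since $H\ge4$.
\begin{itemize}
\item CTM discards one $1$ and one $-1$ in each of the first two coordinates. It returns $\bm c=\bm v/(H-1)$.
\item The mean is $\bm v/J$, and the farthest input from it is $-\bm z$. So IOS returns $\bm c=(\bm v+\bm z)/H$.
\item Since $\|\bm v\pm\bm z\|\le2\|\bm z\|$, SCC clips nothing. It returns $\bm c=\bm v/J$.
\end{itemize}
In each case all honest agents return the same $\bm c$, and $\bm c\notin Z$ because its first two coordinates differ. Take the instance \eqref{eq:inst}.

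At a common price $\bl^k$, the honest messages are $\bm o+h_k\bm x_i$ with $\bm o=\bl^k+h_k(\bm p(\bl^k)-\bm s)$. The attacker sends $\bm o+h_k\bm v$. The three computations are unchanged by translation and positive scaling, so \eqref{eq:drift} holds.\hfill$\square$

For the claim about ARC in Section \ref{sec4}, take $D=b=1$ and a complete network with $J\ge4$ and one attacker. Let two honest agents have $x_i=1$ and the others $x_i=0$, and let the attacker copy the former. While all messages are positive, each honest agent receives the largest one at least twice. Then neither ARC nor SCC clips, and $c=3/J$. If $2J/3<m\le H$, then $Z\subset[0,2/m]$ lies to the left of $c$, so $u=1$. From a large positive initial price, with bounded steps, the messages stay positive and \eqref{eq:drift} holds forever.

\subsection{Proof of Theorem \ref{t2}}
\noindent\textbf{A reference run.}
Let $\bm a_0,\dots,\bm a_D$ be unit vectors with $\sum_j\bm a_j=\bm0$ and $\ip{\bm a_j}{\bm a_l}=-1/D$ for $j\ne l$. Put $\bm x_i=\bm a_j$ for $i\in F_j$, and $\bm x_i=\bm0$ for all other agents. Fix an agent $o$ outside every $F_j$. Let all $J$ agents run
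\[
\bmu_i^{k+1}=AGG_i\big((\bmu_l^k+h_k\bm x_l)_{l\in\cN_i^+}\big),\qquad\bmu_i^0=\bm0 .
\]
Any one of the sets $F_j$ may be regarded as Byzantine in this run, and each agent lies outside some $F_j$. Since $h_{k+1}/h_k\to1$, we have $\sum_{l<k}q^{k-l}h_l=O(h_k)$. Assumption \ref{a2}, followed by \eqref{eq:def}, therefore gives
\begin{equation}\label{eq:ref}
\max_{i\in\cJ}\|\bmu_i^k-\bmu_o^k\|=O(h_k),\quad\|\bmu_o^{k+1}-\bmu_o^k\|=O(h_k).
\end{equation}
Write $T_k=\sum_{l<k}h_l$.

\noindent\textbf{Every velocity is wrong for some choice of attackers.}
Put $m=J-\nu$ and $\Sigma=\sum_j|F_j|$. Let $\bm c\in\R^D$ be arbitrary. Since $\sum_j\bm a_j=\bm0$, some $j$ has $\ip{\bm a_j}{\bm c}\ge0$. Take $\cB=F_j$, so that $m\le H$.

Only $J-\Sigma$ agents have $\bm x_i=\bm0$. Hence any $m$ honest agents include at least $\Sigma-\nu$ with $\ip{\bm a_j}{\bm x_i}=-1/D$, and the others have $\ip{\bm a_j}{\bm x_i}=0$. The distance from $\bm c$ to $Z$ thus satisfies
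\begin{equation}\label{eq:dist}
\delta\ge\frac{\Sigma-\nu}{Dm}>0 .
\end{equation}
Lemma \ref{l:inst} gives a $\nu$-secure instance with margin $\delta/4$. It remains to choose $\bm c$.

\noindent\textbf{Part $a$.}
By \eqref{eq:ref}, the piecewise linear path with $\bmu(T_k)=\bmu_o^k$ is Lipschitz. Let $\bm c$ be the vector that Lemma \ref{l:erg} assigns to this path. Take the corresponding instance, with the constant $\omega$ of Lemma \ref{l:inst}.

Apply Lemma \ref{l:erg} with $\eta=\omega\delta/2$, and move the start of each window to the next grid time. By \eqref{eq:ref} and the boundedness of the steps, there is a constant $K$ with the following property. For every $N$ there is $k_0$ such that
\begin{equation}\label{eq:window}
\|\bmu_i^{k_0+k}-\bmu_o^{k_0}-T\bm c\|\le\eta T+K
\end{equation}
for all $i$, whenever $T:=T_{k_0+k}-T_{k_0}\le N$.

Use the step sizes $h_{k_0+k}$ and define, for all $i\in\cJ$,
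\[
\bl_i^k=\frac K\omega\bm u+\bmu_i^{k_0+k}-\bmu_o^{k_0}-T\bm s .
\]
Put $\alpha=K/\omega+\delta T/2$. By \eqref{eq:inst} and \eqref{eq:window}, we have $\|\bl_i^k-\alpha\bm u\|\le\omega\alpha$ while $T\le N$. Lemma \ref{l:inst} then gives $\bt_i(\bl_i^k)=\bm x_i$ for every honest $i$.

Let each Byzantine agent $i$ also send $\bl_i^k+h_{k_0+k}(\bm x_i-\bm s)$. All messages then differ from those of the reference run by one common vector. By translation equivariance, $(\bl_i^k)_{i\in\cH}$ is a run of \eqref{eq:half}--\eqref{eq:agg} while $T\le N$.

The initial prices have norm at most $K/\omega+K$, independently of $N$. The later prices have norm at least $(1-\omega)\delta T/2$, which becomes arbitrarily large as $N$ grows.

\noindent\textbf{Part $b$.}
Here all $\bmu_i^k$ equal a common vector $\bmu^k$. Let $\bm c$ be a limit point of the bounded sequence $\bmu^k/T_k$, and take the corresponding instance. At a common honest price $\bl^k$, let each Byzantine agent $i$ send $\bl^k+h_k(\bm x_i+\bm p(\bl^k)-\bm s)$. Equivariance gives
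\[
\bl^{k+1}-\bl^k=\bmu^{k+1}-\bmu^k+h_k\big(\bm p(\bl^k)-\bm s\big).
\]
Hence $\ip{\bm u}{\bl^k-\bl^0}\ge\ip{\bm u}{\bmu^k-T_k\bm s}$. Along a subsequence the right-hand side is $T_k(\delta/2+o(1))$, which tends to infinity.\hfill$\square$

\subsection{Supporting Lemmas}
\begin{lemma}\label{l:inst}
Let $(\bm x_i)$, $m$, $Z$, $\bm c$ and $\delta$ be as at the start of this appendix. There is a $(J-m)$-secure instance with margin $\delta/4$ and costs $f_i(\bt)=\frac12\|\bt-\bm x_i\|^2$ that satisfies \eqref{eq:inst}. Moreover, there is $\omega\in(0,1)$ such that $\bm p(\bl)=\bm0$ whenever $\|\bl-\alpha\bm u\|\le\omega\alpha$ for some $\alpha\ge0$.
\end{lemma}

\textbf{Proof}. Let $\bm z^*$ be the point of $Z$ nearest to $\bm c$. Put $\bm u=(\bm c-\bm z^*)/\delta$ and $\bm s=(\bm c+\bm z^*)/2$, and define
\[
Q_0=\bm s-Z+\tfrac\delta4\mathbb{B},\qquad Q=\conv(Q_0\cup\{\bm0\}).
\]
Let $C_i=\bm x_i+Q$. The average of $m$ of these sets is $\bm z+Q$ for some $\bm z\in Z$, and it contains $\bm s+\frac\delta4\mathbb{B}$. This proves security.

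The response is $\bm x_i+\bm p(\bl)$, where $\bm p(\bl)$ is the projection of $-\bl$ onto $Q$. Since $\ip{\bm u}{\bm z-\bm z^*}\le0$ on $Z$, we have $\ip{\bm u}{\bm v}\ge\delta/4$ for all $\bm v\in Q_0$. This gives \eqref{eq:inst}.

Finally, let $\omega=\delta/(4\max_{\bm v\in Q_0}\|\bm v\|)$. Then $\omega\le1/3$, because $\frac{3\delta}4\bm u\in Q_0$. If $\|\bl-\alpha\bm u\|\le\omega\alpha$, then $\ip{\bl}{\bm v}\ge0$ on $Q_0$, and hence on $Q$. So $\bm p(\bl)=\bm0$.\hfill$\square$

\begin{lemma}\label{l:erg}
Let $\bmu:[0,\infty)\to\R^D$ be Lipschitz. There is $\bm c\in\R^D$ with the following property. For every $\eta>0$ there is $K$ such that for every $N$, some $T'\ge0$ satisfies
\[
\|\bmu(T'+T)-\bmu(T')-T\bm c\|\le\eta T+K,\quad0\le T\le N .
\]
\end{lemma}

\textbf{Proof}. The increments $\bmu(l+1)-\bmu(l)$, $l=0,1,\dots$, form a bounded sequence. The closure of its shifts in the product topology is a compact metrizable space that the shift maps continuously into itself. It therefore carries an invariant probability measure \cite{Walters}. By Birkhoff's ergodic theorem, it contains a sequence $(\bm\zeta_l)$ whose averages converge to some $\bm c$.

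Given $\eta$, there is then $K'$ such that $\|\sum_{l<T}\bm\zeta_l-T\bm c\|\le\eta T+K'$ for all integers $T\ge0$. Given $N$, some shift of the original increments agrees with the first $\lceil N\rceil$ terms of $(\bm\zeta_l)$ up to a total error of $1$. This proves the claim for integer $T$. Lipschitz continuity extends it to real $T$ with a larger $K$.\hfill$\square$

\section{Proofs of the Upper Bounds}
\subsection{Proof of Proposition \ref{p2}}
Fix $i\in\cH$. Let $\bar{\bm y}$ be the mean of the messages in $\cH_i$, and let $R=\max_{j\in\cH_i}\|\bm y_j-\bar{\bm y}\|$. The deviations $\bm y_j-\bar{\bm y}$ sum to zero over $\cH_i$. So every $S\subset\cH_i$ with $|S|=n_i-\ell b$ satisfies
\begin{equation}\label{eq:subset}
\Big\|\frac1{|S|}\sum_{j\in S}\bm y_j-\bar{\bm y}\Big\|\le\frac{|\cH_i\setminus S|}{|S|}R\le\frac{\ell bR}{n_i-\ell b}.
\end{equation}

\noindent\textbf{Part $a$.} The set chosen by MDA has diameter at most $2R$, and it omits at most $b$ members of $\cH_i$. It thus meets $\cH_i$, so each of its points is within $4R$ of each honest message. The uniform distributions on the chosen set and on $\cH_i$ are at total variation distance at most $b/|\cH_i|\le b/(n_i-b)$. Their means therefore differ by at most $4bR/(n_i-b)$.

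\noindent\textbf{Part $b$.} The $(b+j)$th largest of all the norms is at most the $j$th largest honest norm, and the symmetric statement holds for the smallest. Hence $\tau_i$ is at most the mean of the $n_i-2b$ largest honest norms, which proves \eqref{eq:norm}. It is also at least the mean of the $n_i-2b$ smallest. By the triangle inequality and \eqref{eq:subset},
\[
\tau_i\ge\|\bar{\bm y}\|-\frac{2bR}{n_i-2b}.
\]
So projection onto $\tau_i\mathbb{B}$ moves $\bar{\bm y}$ by at most $2bR/(n_i-2b)$. The projection is nonexpansive, and the bound on $\rho$ follows.

\noindent\textbf{Part $c$.} Any $D+1$ of the sets $F$ leave at least $n_i-(D+1)b$ indices uncovered. The average over that many uncovered indices lies in all the corresponding sets $Z_F$. By Helly's theorem, the compact convex set $\bigcap_FZ_F$ is nonempty. The nearest point to $\bm y_i$ is unique, and it commutes with translations.

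Choose $F$ to contain the Byzantine neighbors of $i$. The output is then a convex combination of averages of $n_i-\ell b$ honest messages. This gives \eqref{eq:norm}, and \eqref{eq:subset} gives the bound on $\rho$.\hfill$\square$

\subsection{Parts $a$ and $b$ of Theorem \ref{t3}}
Let $G=\max_{i\in\cH}\max_{\bt\in C_i}\|\bt-\bm s\|$. Let $W^l$ be the row stochastic matrix of the weights \eqref{eq:norm} at iteration $l$. Entrywise, a product of $t$ such matrices is at most the honest block of $P_\ell^{\,t}$. Its entries are thus at most $1/m$. In particular $m\le H$.

Fix an honest agent $i$ and a time $k$. Let $\bm\pi^k$ be the row vector with unit mass at $i$, and put $\bm\pi^l=\bm\pi^{l+1}W^l$ for $l<k$. Define
\[
V_l=\Big(\sum_{j\in\cH}\pi_j^l\|\bl_j^l\|^2\Big)^{1/2},
\]
so that $V_k=\|\bl_i^k\|$. By \eqref{eq:norm} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
V_{l+1}^2\le\sum_{j\in\cH}\pi_j^l\big\|\bl_j^l+h_l(\bt_j(\bl_j^l)-\bm s)\big\|^2 .
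\end{equation}
Minkowski's inequality gives, for all $l<k$,
\begin{equation}\label{eq:step}
V_{l+1}\le V_l+h_lG .
\end{equation}
For $l\le k-t$, the entries of $\bm\pi^l$ are at most $1/m$. Expanding \eqref{eq:jensen} and applying Lemma \ref{l:inward} then yields
\begin{equation}\label{eq:lyap}
V_{l+1}^2\le V_l^2+2h_l\big(\Phi+Gd^l+\tfrac12h_lG^2-rV_l\big).
\end{equation}

Assumption \ref{a2} bounds $d^l$ by a constant $\bar d$ that depends only on $R_0$, $\bar h$, the defense and the instance. Put $R_1=(\Phi+G\bar d+\bar hG^2/2)/r$. For $l\le k-t$, \eqref{eq:lyap} gives $V_{l+1}\le V_l$ if $V_l\ge R_1$, and \eqref{eq:step} gives $V_{l+1}\le R_1+\bar hG$ otherwise. Using \eqref{eq:step} for the remaining steps, we obtain
\[
\|\bl_i^k\|\le R:=\max\{R_0,R_1+\bar hG\}+t\bar hG .
\]
This proves $a)$.

For $b)$, note that $d^l\to0$. Given $\eta>0$, choose $l_0$ such that $Gd^l+h_lG^2/2\le r\eta$ and $h_lG\le\eta$ for $l\ge l_0$. For $l_0\le l\le k-t$, the quantity $V_l^2$ drops by at least $2h_lr\eta$ whenever $V_l>\Phi/r+2\eta$.

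We have $V_{l_0}\le R$ for every $k\ge l_0$, and $\sum_lh_l=\infty$. So for all large $k$, the sequence $V_l$ is at most $\Phi/r+2\eta$ at some time between $l_0$ and $k-t$. It then stays at most $\Phi/r+3\eta$ until time $k-t$. Thus $V_k\le\Phi/r+(3+t)\eta$, and $\eta$ is arbitrary.\hfill$\square$

\subsection{Part $c$ of Theorem \ref{t3}}
Stack the honest prices as the rows of $\Lambda^k$, and let $\bar\bl^k$ be their mean. Put $\Pi=I-\frac1H\bm1\bm1^\top$ and $U_k=\|\Pi\Lambda^k\|_F$, and likewise at half steps.

The honest messages have diameter at most $\sqrt2\,U_{k+1/2}$. By \eqref{eq:def}, each row of $\Lambda^{k+1}-E\Lambda^{k+1/2}$ therefore has norm at most $\sqrt2\rho\,U_{k+1/2}$. Since $\Pi E=\Pi E\Pi$ and $(E^\top\bm1-\bm1)^\top\bm1=0$, we get
\begin{align}
U_{k+1}&\le q_0U_{k+1/2},\label{eq:frob}\\
\|\bar\bl^{k+1}-\bar\bl^{k+1/2}\|&\le(\chi/\sqrt H+\sqrt2\rho)\,U_{k+1/2}.\label{eq:mean}
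\end{align}
Because $d^k\to0$, we also have $U_{k+1/2}\le U_k+h_k(\sqrt H\Delta+o(1))$. Together with \eqref{eq:frob} and $h_{k+1}/h_k\to1$, this gives
\[
\limsup_{k\to\infty}U_{k+1/2}/h_k\le\sqrt H\Delta/(1-q_0).
\]

Let $g$ be the negative dual function of \eqref{eq:problem}. It is convex, and its gradient $\bm s-\frac1H\sum_{i\in\cH}\bt_i(\bl)$ is bounded and $1/u_f$-Lipschitz. By \eqref{eq:mean},
\[
\bar\bl^{k+1}=\bar\bl^k-h_k\big(\nabla g(\bar\bl^k)+\bm e^k\big),\quad\limsup_{k\to\infty}\|\bm e^k\|\le\varepsilon .
\]
Slater's condition provides strong duality and a minimizer $\bl^*$ of $g$. Lemma \ref{l:inward}, with uniform weights and all prices equal to $\bl^*$, gives $\|\bl^*\|\le\Phi/r$.

Put $\Gamma_k=g(\bar\bl^k)-g(\bl^*)$ and fix $\eta>0$. For large $k$, convexity and part $b)$ give $\Gamma_k\le(2\Phi/r+\eta)\|\nabla g(\bar\bl^k)\|$. If $\Gamma_k>(2\Phi/r+\eta)(\varepsilon+\eta)$, the gradient norm thus exceeds $\varepsilon+\eta$. The descent lemma then gives $\Gamma_{k+1}\le\Gamma_k-h_k\eta^2/4$ for large $k$. In every case $\Gamma_{k+1}\le\Gamma_k+O(h_k)$. Since $h_k\to0$ and $\sum_kh_k=\infty$, it follows that $\limsup_k\Gamma_k\le2\Phi\varepsilon/r$.

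The Lagrangian is $(u_f/H)$-strongly convex in the allocations, so
\[
\Gamma_k\ge\frac{u_f}{2H}\sum_{i\in\cH}\|\bt_i(\bar\bl^k)-\bt_i^*\|^2 .
\]
Finally, $\|\bt_i(\bl_i^k)-\bt_i(\bar\bl^k)\|\le d^k/u_f\to0$.\hfill$\square$

\subsection{Proofs of Corollaries \ref{c1} and \ref{c2}}
Use capped MDA with $\ell=2$ for $\nu^*$, and the Helly rule with $\ell=D+1$ for $\nu^*_{\rm eq}$. By Proposition \ref{p2}, their constants are at most $6b/(n-2b)$ and $\ell b/(n-\ell b)$, respectively.

\noindent\textbf{Complete networks.} The hypotheses give $\rho<1/2$, and the rows of $E$ are equal. Lemma \ref{l:cons} with $t=1$ gives Assumption \ref{a2}. Theorem \ref{t3} with $t=1$ and $m=J-\ell b$ gives the upper bound $\ell b$. Theorems \ref{t1} and \ref{t2}, applied to $\ell$ disjoint sets of size $b$, give the matching lower bounds.

\noindent\textbf{Regular networks, upper bound.} The entries of $P^t$ are at most
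\[
\frac1J+\sigma^t\le\frac{1+1/J}{J}\le\frac1{J(1-b/n)} .
\]
Since $P_\ell=P/(1-\ell b/n)$, those of $P_\ell^{\,t}$ are at most $1/m'$, where
\[
m'=J\big(1-(\ell t+1)b/n\big)\ge7J/8 .
\]
The same bound holds for $E^t$. So any two rows of $E^t$ are at total variation distance at most $J/m'-1\le1/7$. Both rules have $\rho\le1/(5t)$, and hence $(1+2\rho)^t\le e^{2/5}<3/2$. Lemma \ref{l:cons} gives Assumption \ref{a2}, and Theorem \ref{t3} applies with $m=\lfloor m'\rfloor$.

\noindent\textbf{Regular networks, lower bound.} Independently place each agent in at most one of $F_0,\dots,F_{\ell-1}$, choosing each set with probability $b/(2n)$. By Chernoff bounds, $|F_j\cap\cN_i^+|>b$ has probability at most $e^{-b/6}$, and $|F_j|<bJ/(4n)$ has probability at most $e^{-b/16}$.

Since $\ell\le J$ and $b\ge32\ln J$, these probabilities sum to at most $J^2e^{-b/6}+Je^{-b/16}<1$. So there are $\ell$ disjoint admissible sets, each of size at least $bJ/(4n)$. They cover at most $\ell b<n$ agents of any neighborhood, and thus do not cover $\cJ$. Theorems \ref{t1} and \ref{t2} complete the proof.\hfill$\square$

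\subsection{Supporting Lemmas}
\begin{lemma}\label{l:inward}
Let $m\le H$, and let the instance be $(J-m)$-secure with margin $r$. Let $(\bl_j)_{j\in\cH}$ have diameter $d$. Every probability vector $\bm\pi$ on $\cH$ with entries at most $1/m$ satisfies
\[
\sum_j\pi_j\ip{\bl_j}{\bt_j(\bl_j)-\bm s}\le\Phi+Gd-r\max_j\|\bl_j\| .
\]
\end{lemma}

\textbf{Proof}. The extreme points of the set of such $\bm\pi$ are the uniform distributions on sets $S$ of size $m$. It suffices to treat one of these. Let $\bl$ be one of the $\bl_j$ with the largest norm, and write $\bl=\|\bl\|\bm u$ with $\|\bm u\|=1$. By \eqref{eq:secure}, there are points $\hat\bt_j\in C_j$, $j\in S$, with mean $\bm s-r\bm u$. Optimality of $\bt_j(\bl_j)$ gives
\begin{align*}
\ip{\bl_j}{\bt_j(\bl_j)-\bm s}&\le\ip{\bl_j}{\hat\bt_j-\bm s}+\Phi\\
&\le\ip{\bl}{\hat\bt_j-\bm s}+Gd+\Phi .
\end{align*}
Averaging over $S$ proves the claim.\hfill$\square$

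\begin{lemma}\label{l:cons}
Suppose that for every admissible $\cB$ there are $t$ and $\beta$ such that any two rows of $E^t$ are at total variation distance at most $\beta$, and $\beta+(1+2\rho)^t<2$. Then Assumption \ref{a2} holds.
\end{lemma}

\textbf{Proof}. Put $\xi^k=\max_j\|\bm\xi_j^k\|$. By \eqref{eq:def}, the next prices equal $E$ applied to the honest messages, plus an error of diameter at most $2\rho(d^k+2\xi^k)$. A row stochastic matrix does not increase diameters, so
\[
d^{k+1}\le(1+2\rho)(d^k+2\xi^k).
\]
The matrix $E^t$ multiplies diameters by at most $\beta$. Unrolling $t$ steps, and using the last display for the intermediate diameters, gives
\[
d^{k+t}\le\big(\beta+(1+2\rho)^t-1\big)d^k+K_1\sum_{l=k}^{k+t-1}\xi^l ,
\]
where $K_1$ depends only on $\rho$ and $t$. The coefficient of $d^k$ is less than one. Iterating over blocks of $t$ steps, and using the one-step bound within the last block, gives Assumption \ref{a2}.\hfill$\square$
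\end{appendices}

\end{document}
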